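# Sharp Worst-Case Rates of the Ravine Proximal Gradient Method for Composite Strong-Weak Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's accelerated proximal gradient method and the Ravine proximal gradient method are one recursion read at two different points. We show that their objective errors have different worst-case orders. Let $F=f+g$, where $f$ is $\beta$-strongly convex with $L$-Lipschitz gradient and $g$ is $\rho$-weakly convex with $\rho<\beta$. Take a step $\gamma<1/L$ and momentum $\frac{t-1}{t+\alpha-1}$ with $\alpha\ge3$. Suppose that $F$ is $M$-Lipschitz on a ball of radius $R$ about the minimizer which contains the starting point. In the worst case over the dimension and over $\rho<\beta$, the error at the $T$-th Ravine point is $(2+o(1))MR/T$. The smallest error up to time $T$ has worst-case order $MRT^{-3/2}$, with leading constant $2\sqrt3$ when $L=\beta$. The upper bounds come from a Lyapunov function with memory. It also gives a summability estimate for the gradient mapping whose leading constant is independent of $\alpha$ and $\rho$. For fixed $\rho<\beta$ and finite-valued $g$, the worst linear convergence factor of the Ravine errors is $\sqrt{(1-\gamma\beta)/(1-\gamma\rho)}$.

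**Keywords.** *Ravine method, accelerated proximal gradient method, lower bounds, Lyapunov analysis, gradient mapping, weakly convex function*

**MSC codes.** *90C25, 90C60, 65K05, 49M37*

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{P}$$

in which $f$ is smooth and strongly convex, and $g$ is proper, lower semicontinuous (l.s.c.) and weakly convex.

Gelfand and Tsetlin [10] proposed the Ravine method in 1961. Nesterov [16] obtained the rate $\mathcal O(1/t^2)$ for smooth convex functions in 1983, and Beck and Teboulle [5] carried it over to composite functions. For momentum parameter $\alpha>3$, Chambolle and Dossal [6] proved convergence of the iterates, and Attouch and Peypouquet [2] proved the rate $o(1/t^2)$. Attouch and Fadili [1] showed that the extrapolated points of Nesterov's method form a Ravine sequence. For smooth objectives, they obtained the accelerated rate at these points too.

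For gradient norms, Kim and Fessler [11] bounded the smallest gradient queried by Nesterov's original smooth method by $(2\sqrt3+o(1))LRT^{-3/2}$. Du [9] recently showed that their bound is attained exactly, in dimension $T-4$. That method corresponds to $\alpha=3$. Inverse cubic bounds on squared gradient norms are also known for larger $\alpha$ and for composite problems [1, 13], but the classical energy gives a constant that grows with $\alpha$. Linear convergence under strong convexity is proved in [3, 14]. Taylor, Hendrickx and Glineur [20] observed that the extrapolated points can be infeasible in constrained problems.

Our starting point is the work of Barik and Pattanaik [4] on (P). They prove that the Nesterov and Ravine schemes are equivalent, and that $\sum t^2\|G_\gamma(v_t)\|^2<\infty$ along the Ravine sequence $(v_t)$, where $G_\gamma$ is the gradient mapping. Their bound on this sum contains the factor $(\alpha-1)^2/(\beta-\rho)$. Section 1.2 of [4] also announces the objective rate $o(1/t^2)$ at $v_t$, whereas Theorem 15 there concerns the outputs of the proximal step. We determine how far the gradient estimate can be improved, and which objective rates hold at $v_t$.

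The method starts from $v_0=\zeta_0$ and reads

$$(\mathrm{RAPG}_\alpha)\quad\begin{cases}\zeta_{t+1}=\operatorname{Prox}_{\gamma g}(v_t-\gamma\nabla f(v_t)),\\ v_{t+1}=\zeta_{t+1}+\alpha_{t+1}(\zeta_{t+1}-\zeta_t),\end{cases}\qquad \alpha_t=\frac{t-1}{t+\alpha-1}\quad(t\ge1).$$

This is the coefficient $1-\alpha/t$ of [4] with the counter started at $\alpha-1$, as in [6, 19], so that no coefficient is negative. All our results use this convention. We call the $v_t$ the *Ravine points*.

### 1.1 Contribution

Assume (K) below, $\alpha\ge3$, $\gamma<1/L$ and $\|\zeta_0-\zeta^*\|\le R$. Put $\Gamma=\frac{1-\gamma\beta}{1-\gamma L}$.

- We prove that
$$\sum_{t\ge1}\frac{t^3}{t+\alpha^2}\|G_\gamma(v_t)\|^2\le\frac{4\Gamma R^2}{\gamma^2}.$$
No bound valid for all $\rho<\beta$ can have a constant smaller than $4$ in place of $4\Gamma$ (Theorem 9). For smooth convex problems with step $1/L$, this extends the leading constant of [9, 11] to every $\alpha\ge3$ (Corollary 10).
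- Let $F$ be $M$-Lipschitz on the ball of radius $R$ about $\zeta^*$. Over all dimensions and all $\rho<\beta$, the worst error at $v_T$ is $(2+o(1))MR/T$. We also determine the worst case of the best error over any finite set of times, asymptotically within a factor $\sqrt\Gamma$ (Theorem 11). The hard instances depend on these times and have $\beta-\rho$ small.
- In the same class, dimension three suffices to keep the error of order $MRT^{-3/2}$ at every $t\in[T/2,T]$ (Theorem 12).
- For fixed $\rho<\beta$ and finite-valued $g$, we find the worst linear convergence factor of the Ravine errors. If $g$ may take the value $+\infty$, then $F(v_t)$ can be infinite for all $t\ge2$ (Theorem 14).

### 1.2 Paper organization

Section 2 constructs the Lyapunov function. Section 3 treats the gradient mapping and builds the main examples. Section 4 gives the objective rates at the Ravine points, and Section 5 treats a fixed problem with $\rho<\beta$.

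### 1.3 Basic definitions and preliminaries

**Definition 1.** *A function $f$ is $\beta$-strongly convex if $f-\frac\beta2\|\cdot\|^2$ is convex. A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex.*

As in [4], we work under the conditions

$$(K)\quad\begin{cases}g\text{ is proper, l.s.c. and }\rho\text{-weakly convex};\\ f\text{ is }\beta\text{-strongly convex and }\nabla f\text{ is }L\text{-Lipschitz};\\ 0\le\rho<\beta\le L.\end{cases}$$

Then $F$ has a unique minimizer $\zeta^*$, and we write $F^*=F(\zeta^*)$. Throughout, $\alpha\ge3$ and $0<\gamma<1/L$. This includes the range $\gamma<1/(L+\rho)$ of [4]. We set

$$s=\frac{\gamma}{1-\gamma\beta},\qquad \Gamma=\frac{1-\gamma\beta}{1-\gamma L},\qquad \mu=s(\beta-\rho),\qquad q=\frac1{1+\mu}=\frac{1-\gamma\beta}{1-\gamma\rho}.$$

We also set $\alpha_0=0$, $\zeta_{-1}=\zeta_0$ and $d_t=\zeta_t-\zeta_{t-1}$. The indicator function of a set $\Omega$ is $\iota_\Omega$.

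**Definition 2.** *Let $P_\gamma(y)=\operatorname{Prox}_{\gamma g}(y-\gamma\nabla f(y))$, where $\operatorname{Prox}_{\gamma g}(y)$ minimizes $g+\frac1{2\gamma}\|\cdot-y\|^2$. The gradient mapping is $G_\gamma(y)=(y-P_\gamma(y))/\gamma$.*

**Definition 3.** *Fix $\alpha,\beta,L,\gamma$ and $R>0$. The class $\mathcal P$ consists of all $(f,g,\zeta_0)$, in any dimension, that satisfy (K) for some $\rho<\beta$ and have $\|\zeta_0-\zeta^*\|\le R$. For $M>0$, the subclass $\mathcal P_M$ consists of those for which $F$ is $M$-Lipschitz on the closed ball $B(\zeta^*,R)$.*

The first lemma is the descent inequality of [5], after the standard transfer of a quadratic term between $f$ and $g$ (see [21]).

**Lemma 1.** *Assume (K). Put $h=s(f-\frac\beta2\|\cdot\|^2)$ and $\varphi=s(g+\frac\beta2\|\cdot\|^2)$. Then $P_\gamma(y)=\operatorname{Prox}_\varphi(y-\nabla h(y))$. Moreover, for $x=P_\gamma(y)$ and every $z\in\operatorname{dom}F$,*

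$$2s(F(x)-F(z))+\Gamma^{-1}\|x-y\|^2\le\|y-z\|^2-\|x-z\|^2.\tag{1}$$

*Proof.* Since $1/\gamma=1/s+\beta$, the two proximal subproblems agree up to a positive factor and an additive constant. The function $\varphi$ is $\mu$-strongly convex. The function $h$ is convex, and $\nabla h$ is Lipschitz with constant $s(L-\beta)=1-\Gamma^{-1}$. Hence

$$\varphi(x)-\varphi(z)\le\langle y-\nabla h(y)-x,x-z\rangle,$$
$$h(x)-h(z)\le\langle\nabla h(y),x-z\rangle+\tfrac12(1-\Gamma^{-1})\|x-y\|^2.$$

Add these inequalities and use $2\langle y-x,x-z\rangle=\|y-z\|^2-\|x-z\|^2-\|x-y\|^2$. □

**Lemma 2** (Moreau [15])**.** *If $h$ is convex and $\nabla h$ is $1$-Lipschitz, then $\mathrm{Id}-\nabla h=\operatorname{Prox}_\psi$ for some proper l.s.c. convex $\psi$. Conversely, the Moreau envelope $h$ of any such $\psi$ has these properties.*

Our examples all have the following form.

**Lemma 3.** *Let $\Phi$ be proper, l.s.c. and convex, with $\min\Phi=\Phi(0)=0$. For $0\le\rho<\beta$, put $f=\frac\beta2\|\cdot\|^2$ and $g=\Phi/s-\frac\rho2\|\cdot\|^2$.*

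*(i) Condition (K) holds, $\zeta^*=0$, $sF=\Phi+\frac\mu2\|\cdot\|^2$, and*

$$\zeta_{t+1}=\operatorname{Prox}_{q\Phi}(qv_t).\tag{2}$$

*As $\rho\uparrow\beta$, each iterate tends to the corresponding iterate of Equation 2 with $q=1$.*

*(ii) Let $\Phi=\chi+\iota_\Omega$, with $\chi$ finite and convex and $\Omega$ closed and convex. Equation 2 says that $v_t-\zeta_{t+1}/q$ is the sum of a subgradient of $\chi$ and a normal vector of $\Omega$ at $\zeta_{t+1}$. As long as these normal vectors have length at most $\Lambda$, replacing $\iota_\Omega$ by $\Lambda\operatorname{dist}(\cdot,\Omega)$ does not change the iterates.*

*Proof.* In Lemma 1 we have $h=0$ and $\varphi=\Phi+\frac\mu2\|\cdot\|^2$, which gives Equation 2. The map $(q,y)\mapsto\operatorname{Prox}_{q\Phi}(qy)$ is continuous for $q>0$. Part (ii) is the optimality condition, together with the fact that the subdifferential of $\operatorname{dist}(\cdot,\Omega)$ at a point of $\Omega$ consists of the normal vectors of length at most one. □

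## 2 Lyapunov analysis

The classical energy compares each new iterate with its predecessor and with $\zeta^*$. We also compare all earlier iterates with the current one, through a single scalar memory term. Comparisons between non-consecutive iterates are familiar from performance estimation [8], and comparisons with the final iterate are used in [12].

Define $\delta_0=\tau_0=0$, $\delta_{t+1}=1+\alpha_t\delta_t$ and $\tau_{t+1}=\tau_t+\delta_{t+1}$. These are the speed and the displacement of the method under a constant unit force. By induction, for $t\ge1$,

$$\delta_{t+1}=\frac{t+\alpha}{\alpha+1},\qquad\tau_t=\frac{t^2+(2\alpha-1)t+2}{2(\alpha+1)}.\tag{3}$$

Let $c_t=\frac{t+\alpha-1}{\alpha-1}$, so that $c_t=1+\alpha_{t+1}c_{t+1}$. Put

$$\lambda=\frac{(\alpha-1)^2}4\ge1,\qquad r_t=\frac t{t+\alpha^2},\qquad\kappa_t=1+(\lambda-1)r_t,\qquad C_t=\kappa_tc_t,$$

$$\omega_t=\tau_t+\delta_{t+1}C_t,\qquad A_t=\omega_t-C_t=\tau_t+\alpha_t\delta_tC_t,\qquad\nu_t=C_t-1-\alpha_{t+1}C_{t+1}.$$

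Note that $A_0=0$, $A_t\ge0$ and $C_t\ge c_t\ge1$.

**Lemma 4.** *For every $t\ge0$:*

*(i) $\nu_t\ge0$ and $\omega_t-\nu_t\delta_{t+1}=A_{t+1}$;*

*(ii) $A_t-\nu_t\ge\alpha_{t+1}^2\omega_{t+1}+\alpha_{t+1}C_{t+1}$;*

*(iii) $\omega_t\ge c_t^2$ and $\omega_t\ge\dfrac{t^3}{4(t+\alpha^2)}$.*

*Proof.* For $t=0$ we have $\omega_0=C_0=A_1=1$ and $\nu_0=\alpha_1=0$, so the claims hold. Let $t\ge1$. We use

$$t(r_{t+1}-r_t)=\frac{\alpha^2r_t}{t+1+\alpha^2}.\tag{4}$$

(i) From $\alpha_{t+1}c_{t+1}=c_t-1$ and Equation 4,

$$\nu_t=(\lambda-1)\Big(r_t-\frac{t(r_{t+1}-r_t)}{\alpha-1}\Big)\ge0.$$

Also $\omega_t-\nu_t\delta_{t+1}=\tau_t+\delta_{t+1}+\alpha_{t+1}\delta_{t+1}C_{t+1}=A_{t+1}$.

(ii) The difference of the two sides is $\omega_t-\alpha_{t+1}^2\omega_{t+1}-2C_t+1=X+Y$, where

$$X=(\delta_{t+1}-2)C_t-\alpha_{t+1}^2\delta_{t+2}C_{t+1},\qquad Y=\tau_t+1-\alpha_{t+1}^2\tau_{t+1}.$$

Write $k=t+\alpha$ and $D=(\alpha+2)(\alpha-1)$, so that $\alpha_{t+1}=t/k$. By Equation 3,

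$$\begin{aligned}(\alpha^2-1)X&=(t^2-3t-D)\kappa_t-(t^2+t^2/k)\kappa_{t+1}\\&\ge-(4t+D)\kappa_t-t(t+1)(\kappa_{t+1}-\kappa_t).\end{aligned}$$

Next, $k^2-t^2=\alpha(k+t)$ and $(k+t)(k+\alpha)=2k^2+\alpha t$, while $2(\alpha+1)\tau_{t+1}=(t+1)(k+\alpha)+2$. Therefore

$$(\alpha+1)(1-\alpha_{t+1}^2)\tau_{t+1}=\alpha(t+1)+\frac{\alpha^2t(t+1)/2+k^2-t^2}{k^2}\ge\alpha(t+1)+1.$$

Since $Y=(1-\alpha_{t+1}^2)\tau_{t+1}+1-\delta_{t+1}$, this gives $(\alpha^2-1)Y\ge4\lambda t+D$. Equation 4 gives $t(t+1)(r_{t+1}-r_t)\le\alpha^2r_t$. Hence

$$(\alpha^2-1)(X+Y)\ge(\lambda-1)\big[4t-(4t+D+\alpha^2)r_t\big]=(\lambda-1)r_t(3\alpha^2-D)\ge0.$$

(iii) We have $(\alpha+1)(c_t-\delta_{t+1})=1+\frac{2t}{\alpha-1}\le t+1$ and $c_t\le\frac{t+2}2$. Thus $c_t(c_t-\delta_{t+1})\le\tau_t$ by Equation 3, and so $\omega_t\ge c_t^2$. Finally, $\kappa_t\ge\lambda r_t$ and $r_t\le1$ give

$$\omega_t\ge r_tt^2\Big(\frac1{2(\alpha+1)}+\frac\lambda{\alpha^2-1}\Big)=\frac{r_tt^2}4.\qquad\square$$

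Write

$$\xi(z)=2s(F(z)-F^*),\quad\xi_t=\xi(\zeta_t),\quad\sigma_t=\|\zeta_t-\zeta^*\|^2,\quad\varepsilon_t=\Gamma^{-1}\|v_t-\zeta_{t+1}\|^2.$$

The memory term is defined by $N_{-1}=0$ and

$$N_t=\alpha_tN_{t-1}+\xi_{t+1}+\varepsilon_t-\alpha_t(1+\alpha_t)\|d_t\|^2.\tag{5}$$

**Lemma 5.** *Assume (K). For every $t\ge0$,*

$$N_t\le\sigma_t-\sigma_{t+1}\qquad\text{and}\qquad N_t\le\delta_{t+1}\xi_{t+1}+\|d_{t+1}\|^2.\tag{6}$$

*Proof.* Fix $z\in\operatorname{dom}F$ and put $\Delta_t=\|\zeta_t-z\|^2-\|\zeta_{t-1}-z\|^2$. Then

$$\|v_t-z\|^2=\|\zeta_t-z\|^2+\alpha_t\Delta_t+\alpha_t(1+\alpha_t)\|d_t\|^2.$$

Equations 1 and 5 give $N_t+\Delta_{t+1}\le\alpha_t(N_{t-1}+\Delta_t)+\xi(z)$. By induction, $N_t+\Delta_{t+1}\le\delta_{t+1}\xi(z)$. Since $N_t$ does not depend on $z$, we may take first $z=\zeta^*$ and then $z=\zeta_{t+1}$. □

Define

$$\mathcal W(t)=\sigma_t+A_t\xi_t+(\alpha_t^2\omega_t+\alpha_tC_t)\|d_t\|^2-\alpha_tC_tN_{t-1}.$$

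Terms with coefficient zero are omitted, so $\mathcal W(0)=\sigma_0$ even if $\xi_0=+\infty$. Put $b_t=\zeta_t+c_t(v_t-\zeta_t)$.

**Theorem 6.** *Assume (K), $\alpha\ge3$ and $\gamma<1/L$. For every $t\ge0$,*

$$\mathcal W(t+1)+\omega_t\varepsilon_t\le\mathcal W(t),\tag{7}$$

$$\mathcal W(t)\ge\|b_t-\zeta^*\|^2+(\omega_t-c_t^2)\|v_t-\zeta_t\|^2+\tau_t\xi_t\ge0.\tag{8}$$

*If $\|\zeta_0-\zeta^*\|\le R$, then all $\zeta_t$ and $v_t$ lie in $B(\zeta^*,R)$, and*

$$F(\zeta_t)-F^*\le\frac{(\alpha+1)R^2}{st^2}\qquad(t\ge1).\tag{9}$$

*Proof.* Multiply Equation 5 by $C_t$, and split $C_tN_t=N_t+\nu_tN_t+\alpha_{t+1}C_{t+1}N_t$. Bound the first two summands by the first and second inequality of Equation 6, respectively. This gives

$$\begin{aligned}C_t(\xi_{t+1}+\varepsilon_t)\le{}&\sigma_t-\sigma_{t+1}+\nu_t(\delta_{t+1}\xi_{t+1}+\|d_{t+1}\|^2)\\&+\alpha_{t+1}C_{t+1}N_t-\alpha_tC_tN_{t-1}+\alpha_t(1+\alpha_t)C_t\|d_t\|^2.\end{aligned}$$

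For $t\ge1$, Equation 1 with $z=\zeta_t$ reads

$$\xi_{t+1}+\varepsilon_t+\|d_{t+1}\|^2\le\xi_t+\alpha_t^2\|d_t\|^2.$$

Add $A_t$ times this inequality, adding nothing when $t=0$. We obtain

$$\omega_t\varepsilon_t+\sigma_{t+1}+(\omega_t-\nu_t\delta_{t+1})\xi_{t+1}+(A_t-\nu_t)\|d_{t+1}\|^2-\alpha_{t+1}C_{t+1}N_t\le\mathcal W(t).$$

Lemma 4(i) and (ii) now give Equation 7.

Equation 8 is clear for $t=0$. For $t\ge1$, Equation 6 gives

$$C_tN_{t-1}\le c_t(\sigma_{t-1}-\sigma_t)+(C_t-c_t)(\delta_t\xi_t+\|d_t\|^2).$$

Insert this in $\mathcal W(t)$. Since $\sigma_t-\sigma_{t-1}+\|d_t\|^2=2\langle\zeta_t-\zeta^*,d_t\rangle$ and $A_t-\alpha_t\delta_t(C_t-c_t)\ge\tau_t$, we get

$$\mathcal W(t)\ge\sigma_t+2c_t\langle\zeta_t-\zeta^*,\alpha_td_t\rangle+\omega_t\|\alpha_td_t\|^2+\tau_t\xi_t.$$

Completing the square and using Lemma 4(iii) proves Equation 8.

It follows that $\tau_t\xi_t\le R^2$, which gives Equation 9, and that $b_t\in B(\zeta^*,R)$. Finally,

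$$v_t=\zeta_t+\frac{b_t-\zeta_t}{c_t},\qquad\zeta_{t+1}=\zeta_t+\frac{b_{t+1}-\zeta_t}{c_t}$$

are convex combinations, so these points lie in the ball by induction. □

**Remark 1.** Taking $C_t=c_t$ removes the use of the second inequality in Equation 6, and gives only $\omega_t\sim t^2/(2(\alpha-1))$. The memory term raises this to $t^2/4$ for every $\alpha\ge3$.

## 3 Convergence of gradient

A linear function on a half-line is a known hard instance for the values $F(\zeta_t)$ [20]. We use one such coordinate for each time $j$, tuned so that it reaches the boundary exactly at that time. For $t\ge2$, put

$$e_t=\frac{\alpha_t\delta_t}{\tau_t}=\frac{2(t-1)}{t^2+(2\alpha-1)t+2}\sim\frac2t.$$

**Lemma 7.** *Let $R_2,\dots,R_T\ge0$ and $a_j=R_j/\tau_j$. Let $\Omega$ be the nonnegative orthant with coordinates $j=2,\dots,T$. Run Equation 2 with $q=1$, $\Phi=\langle a,\cdot\rangle+\iota_\Omega$ and $\zeta_0=(R_j)$. Then*

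$$(\zeta_t)_j=a_j(\tau_j-\tau_t)_+,\qquad(v_t-\zeta_{t+1})_j=\begin{cases}a_j,&t<j,\\-e_jR_j,&t=j,\\0,&t>j.\end{cases}$$

*In particular, $\operatorname{dist}(v_t,\Omega)=e_tR_t$ for $2\le t\le T$. The normal vectors in Lemma 3(ii) have length at most $\|a\|+\max_je_jR_j$.*

*Proof.* The update is $\zeta_{t+1}=(v_t-a)_+$. By the recursion for $\delta_t$, coordinate $j$ decreases by $a_j\delta_{t+1}$ at each step $t<j$, and so it reaches zero at time $j$. Then $(v_j)_j=-\alpha_j\delta_ja_j=-e_jR_j$. From time $j+1$ on, this coordinate vanishes in both sequences. The normal vector at step $t$ is $v_t-\zeta_{t+1}-a$. □

For a finite nonempty set $I$ of nonnegative integers, write

$$\|I\|=\Big(\sum_{t\in I}t^2\Big)^{1/2}.$$

In statements about $I$, the term $o(1)$ tends to zero as $\max I\to\infty$, uniformly in $I$, with the other parameters fixed.

**Lemma 8.** *Let $Q,R>0$ and $0<\eta<1$ satisfy $4\eta R\le Q$, and put $\epsilon=2(1-\eta)R/\|I\|$. If $\max I$ is large enough, there are a convex $(Q-\eta R)$-Lipschitz function $\Phi$ with $\min\Phi=\Phi(0)=0$ and a point $\zeta_0$ with $\|\zeta_0\|\le R$ such that Equation 2 with $q=1$ gives*

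$$\|v_t-\zeta_{t+1}\|\ge\epsilon,\qquad\Phi(v_t)\ge(Q-3\eta R)\epsilon\qquad(t\in I).$$

*Proof.* Apply Lemma 7 with $T=\max I$ and $R_2=\eta R$. For $j\ge3$, take $R_j=\epsilon/e_j$ if $j\in I$, and $R_j=0$ otherwise. Since $e_j\sim2/j$,

$$\|\zeta_0\|^2=\big(\eta^2+(1-\eta)^2+o(1)\big)R^2\le R^2$$

for large $T$. Moreover, $a_2=\eta R/2$, and $a_j\le\epsilon(\alpha+1)/(j-1)$ for $j\ge3$. Thus $\|a\|\le\eta R$ and $\max_je_jR_j\le\eta R$ for large $T$. By Lemma 3(ii), the function

$$\Phi=\langle a,\cdot\rangle+(Q-2\eta R)\operatorname{dist}(\cdot,\Omega)$$

produces the same iterates. It is $(Q-\eta R)$-Lipschitz. Since $a\in\Omega$, it also satisfies $\Phi\ge(Q-3\eta R)\operatorname{dist}(\cdot,\Omega)\ge0$.

For $t\in I$ with $t\ge3$ we have $\operatorname{dist}(v_t,\Omega)=\epsilon$, which gives both claims. The case $t=2$ follows in the same way once $\epsilon\le e_2\eta R$. For $t=0,1$ we have $\|v_t-\zeta_{t+1}\|\ge\eta R/2$ and $\Phi(v_t)\ge\eta^2R^2/4$. These bounds suffice because $\epsilon\to0$. □

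**Theorem 9.** *Let $\alpha\ge3$ and $\gamma<1/L$.*

*(i) Every instance in $\mathcal P$ satisfies*

$$\sum_{t\ge1}\frac{t^3}{t+\alpha^2}\|G_\gamma(v_t)\|^2\le\frac{4\Gamma R^2}{\gamma^2}.\tag{10}$$

*(ii) Suppose that weights $p_t\ge0$ satisfy $\sum_tp_t\|G_\gamma(v_t)\|^2\le R^2/\gamma^2$ on all of $\mathcal P$. Then, for every $t\ge2$,*

$$p_t\le e_t^{-2}=(1+o(1))\frac{t^2}4,\qquad\sum_{k<t}p_k\le\tau_t^2.$$

*(iii) As $\max I\to\infty$,*

$$\frac{(2-o(1))R}{\gamma\|I\|}\le\sup_{\mathcal P}\ \min_{t\in I}\|G_\gamma(v_t)\|\le\frac{(2\sqrt\Gamma+o(1))R}{\gamma\|I\|}.$$

*Proof.* (i) Sum Equation 7, and use Equation 8 and Lemma 4(iii).

(ii) In Lemma 7 take $R_t=R$ and all other $R_j=0$. Apply Lemma 3(i) and let $\rho\uparrow\beta$. This gives $\tau_t^{-2}\sum_{k<t}p_k+e_t^2p_t\le1$.

(iii) For the lower bound, use Lemmas 8 and 3(i), and then let $\eta\downarrow0$. For the upper bound, put $t_0=\lceil\|I\|^{1/2}\rceil$. By Equation 10,

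$$\sum_{t\ge t_0}t^2\|v_t-\zeta_{t+1}\|^2\le4\Gamma R^2\Big(1+\frac{\alpha^2}{t_0}\Big),\qquad\sum_{t\in I,\ t\ge t_0}t^2\ge\|I\|^2-t_0^3.\tag{11}$$

Since $t_0\to\infty$ and $t_0^3=o(\|I\|^2)$, the claim follows. □

**Remark 2.** The first bound in (ii) shows that $4\Gamma$ cannot be replaced by any constant below $4$. The second explains the term $\alpha^2$ in Equation 10. For $\alpha\le t\le\alpha^2$, both $\tau_t^2$ and $\sum_{k<t}k^3/(k+\alpha^2)$ are of order $t^4/\alpha^2$.

**Corollary 10.** *Let $g=0$, $\gamma=1/L$ and $\alpha\ge3$. Consider all convex $f$, in any dimension, with $L$-Lipschitz gradient and a minimizer within distance $R$ of $\zeta_0$. The supremum of $\min_{t\in I}\|\nabla f(v_t)\|$ over this class is $(2+o(1))LR/\|I\|$.*

*Proof.* By Lemma 2, the gradient step equals $\operatorname{Prox}_\psi$ for a convex $\psi$ with the same minimizers as $f$. Hence Equation 1 holds with $\psi$ in place of $sF$ and with $\Gamma=1$. The upper bound used no other property of the problem. For the lower bound, let $f$ be $L$ times the Moreau envelope of the function $\Phi$ of Lemma 8, and let $\eta\downarrow0$. □

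## 4 Ravine method

By Equation 9, the error at $\zeta_t$ is $\mathcal O(1/t^2)$ uniformly on $\mathcal P$. The next theorem gives the corresponding rates at $v_t$.

**Theorem 11.** *Let $\alpha\ge3$, $\gamma<1/L$ and $M>0$. Define*

$$\mathcal E(I)=\sup_{\mathcal P_M}\ \min_{t\in I}\big(F(v_t)-F^*\big).$$

*(i) Every instance in $\mathcal P_M$ satisfies, for $t\ge1$,*

$$F(v_t)-F^*\le\frac{2MR}t\sqrt{1+\frac{\alpha^2}t}+\frac{(\alpha+1)R^2}{st^2}.$$

*(ii) As $\max I\to\infty$,*

$$(2-o(1))\frac{MR}{\|I\|}\le\mathcal E(I)\le(2\sqrt\Gamma+o(1))\frac{MR}{\|I\|}.$$

*In particular, $\mathcal E(\{T\})=(2+o(1))MR/T$ for every $L\ge\beta$. The quantity $\mathcal E(\{0,\dots,T\})$ has order $MRT^{-3/2}$, and equals $(2\sqrt3+o(1))MRT^{-3/2}$ when $L=\beta$.*

*Proof.* (i) Let $z=\zeta_t-\frac{c_t}{\omega_t}(\zeta_t-\zeta^*)$. Since $\omega_t\ge c_t^2\ge c_t$, this point lies on the segment $[\zeta^*,\zeta_t]$. Thus $z\in B(\zeta^*,R)$ and $F(z)\le F(\zeta_t)$. We have

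$$\omega_t(v_t-z)=c_t(b_t-\zeta^*)+(\omega_t-c_t^2)(v_t-\zeta_t).$$

By the Cauchy–Schwarz inequality and Equation 8, the right side has norm at most $\sqrt{\omega_t\mathcal W(t)}\le\sqrt{\omega_t}\,R$. Hence

$$F(v_t)\le F(\zeta_t)+MR/\sqrt{\omega_t}.$$

Now apply Lemma 4(iii) and Equation 9.

(ii) All iterates lie in $B(\zeta^*,R)$, so

$$F(v_t)-F^*\le M\|v_t-\zeta_{t+1}\|+\frac{(\alpha+1)R^2}{st^2}.$$

Take $t_0$ as in Equation 11. Minkowski's inequality gives

$$\Big(\sum_{t\ge t_0}t^2(F(v_t)-F^*)^2\Big)^{1/2}\le2MR\sqrt{\Gamma(1+\alpha^2/t_0)}+\mathcal O(t_0^{-1/2}).$$

The upper bound follows from the second part of Equation 11.

For the lower bound, apply Lemma 8 with $Q=sM$ and small $\eta$, followed by Lemma 3(i). On $B(0,R)$, the function $sF$ is Lipschitz with constant $sM-\eta R+\mu R$. The instance therefore belongs to $\mathcal P_M$ once $\mu\le\eta$. Letting $\rho\uparrow\beta$ gives

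$$\mathcal E(I)\ge\Big(M-\frac{3\eta R}s\Big)\frac{2(1-\eta)R}{\|I\|}$$

whenever $\max I$ is large enough. Since $\eta$ is arbitrarily small, (ii) follows. The last assertions follow from (i), (ii) and $\sum_{t\le T}t^2\sim T^3/3$. □

The example above uses one coordinate for each time in $I$. A curved boundary gives the same order on a whole interval of times in dimension three. The iterates fall down a thin cylinder, are deflected at the bottom, and then spiral up its wall.

**Theorem 12.** *Let $\alpha\ge3$, $\gamma<1/L$ and $M>0$. There is $c>0$, depending only on $\alpha$, such that for every sufficiently large $T$ some instance of $\mathcal P_M$ in $\mathbb R^3$ satisfies*

$$F(v_t)-F^*\ge cMRT^{-3/2}\qquad\text{for all }T/2\le t\le T.$$

*Proof.* We first take $q=1$. Write $\zeta_t=(w_t,z_t)\in\mathbb C\times\mathbb R$. Put $k=\lfloor T/2\rfloor-4$ and $p=\lfloor k/2\rfloor$. For large $T$ we have $\prod_{j=p}^T\alpha_j\asymp1$, where the constants in $\asymp$ depend only on $\alpha$.

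*The fall.* Let $u_t=\delta_t$ for $t\le p$, and $u_{t+1}=\alpha_tu_t$ for $p\le t<k$. Choose $a>0$ with $a\sum_{t=1}^ku_t=R$, and set

$$\zeta_t=\Big(0,\ a\sum_{j=t+1}^ku_j\Big)\quad(0\le t\le k),\qquad V=au_k,\qquad H=z_p.$$

Then $\|\zeta_0\|=R$, $\zeta_k=0$, $a\asymp R/k^2$, $V\asymp R/k$ and $H\ge kV/2$. Let $\chi(w,z)=a(z-H)_+$. The vector $v_t-\zeta_{t+1}$ equals $(0,a)$ for $t<p$ and vanishes for $p\le t<k$. In both cases it belongs to $\partial\chi(\zeta_{t+1})$.

*The deflection.* Define

$$d_{k+1}=\alpha_kV(\tfrac12,-\tfrac12),\quad d_{k+2}=\alpha_k\alpha_{k+1}V(\tfrac12,0),\quad d_{k+3}=\alpha_k\alpha_{k+1}\alpha_{k+2}V(\tfrac14,\tfrac14).$$

The points $\zeta_k,\dots,\zeta_{k+3}$ lie on the graph of a convex piecewise affine function $\ell:\mathbb R\to\mathbb R$ with slopes $-1,0,1$. Let $\mathbb D\subset\mathbb C$ be a closed disk in which $[w_k,w_{k+3}]$ is a chord with central angle $k^{-1/2}$. Its radius is $r\asymp V\sqrt k$. Put

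$$\Omega=\{(w,z):w\in\mathbb D,\ z\ge\ell(\operatorname{Re}w)\}.$$

All points defined so far lie in $\Omega$. For $t=k,k+1,k+2$, the vector $v_t-\zeta_{t+1}=\alpha_td_t-d_{t+1}$ is a positive multiple of $(-1,-1)$, $(0,-1)$ and $(1,-1)$, respectively. Each is normal to $\Omega$ at $\zeta_{t+1}$.

*The spiral.* For $t\ge k+3$, let $\zeta_{t+1}$ be the projection of $v_t$ onto $\mathbb D\times\mathbb R$. Then

$$z_{t+1}-z_t=\alpha_t(z_t-z_{t-1}),\qquad|w_{t+1}-w_t|\le\alpha_t|w_t-w_{t-1}|.$$

By induction, $|w_t-w_{t-1}|\le z_t-z_{t-1}\le V/4$ for $t\ge k+3$. Since $\ell$ is $1$-Lipschitz, these points stay in $\Omega$. Also $z_{k+3}\le0$ and $T\le2k+9$, so $z_t\le(k+6)V/4<H$ for $k\le t\le T$. Hence $\zeta_0,\dots,\zeta_T$ obey Equation 2 with $\Phi=\chi+\iota_\Omega$. The normal vectors vanish for $t<k$, and have length at most $\|v_t-\zeta_t\|\le V$ for $t\ge k$.

Consider a chord of $\mathbb D$ with central angle $\vartheta\le1$, extrapolated with a coefficient $m\in(0,1]$. In orthonormal coordinates centered at the center of $\mathbb D$, the extrapolated point is

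$$r\big(1+m(1-\cos\vartheta),\ m\sin\vartheta\big).$$

Its distance from $\mathbb D$ is at least $rm(1-\cos\vartheta)$. The central angle of the next chord is

$$\vartheta'=\arctan\frac{m\sin\vartheta}{1+m(1-\cos\vartheta)}\in\big[m\vartheta(1-\vartheta^2),\ \vartheta\big].$$

At $t=k+3$ this applies to the chord $[w_k,w_{k+3}]$, with a coefficient that tends to $1/5$ as $T\to\infty$. For $t\ge k+4$ it applies to $[w_{t-1},w_t]$ with $m=\alpha_t$. Since $(1-1/k)^T\prod_{j=p}^T\alpha_j\asymp1$, all these angles are $\asymp k^{-1/2}$ up to time $T$. As $r/k\asymp RT^{-3/2}$, there is $c'=c'(\alpha)>0$ with

$$\operatorname{dist}(v_t,\Omega)\ge c'RT^{-3/2}\qquad(k+4\le t\le T).$$

Finally, take $\Phi=\chi+\frac{sM}2\operatorname{dist}(\cdot,\Omega)$. For large $T$ we have $V\le sM/2$ and $a\le sM/4$. By Lemma 3, any $\rho$ close enough to $\beta$ gives an instance of $\mathcal P_M$ that satisfies the claim with $c=c'/4$. □

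## 5 Linear convergence of the Ravine values

We now fix $\rho<\beta$, so that $0<q<1$. Linear convergence is known [3, 14], but matching the lower bound below requires a distance estimate with the factor $q$. We obtain it by treating the gradient step as a second proximal step; see [7] for a related use of this viewpoint.

Translate so that $\zeta^*=0$, and put $E_t=(1-q)\|\zeta_t\|^2+q\|d_t\|^2$. Expanding the squares gives

$$\|\zeta_{t+1}-q\zeta_t\|^2=E_{t+1}-q(1-q)\|\zeta_t\|^2.\tag{12}$$

**Lemma 13.** *Assume (K) and $\gamma<1/L$. Then $\|\zeta_t-\zeta^*\|^2=\mathcal O(q^t)$.*

*Proof.* In Lemma 1, move a linear term from $h$ to $\varphi$ so that $\nabla h(0)=0$. Then $\varphi=\varphi(0)+g_0+\frac\mu2\|\cdot\|^2$, where $g_0$ is convex and $\min g_0=g_0(0)=0$. By Lemma 2, $\mathrm{Id}-\nabla h=\operatorname{Prox}_\psi$, and we may normalize $\min\psi=\psi(0)=0$.

Put $u_t=\nabla h(v_t)$ and $y_t=v_t-u_t$. Then $u_t\in\partial\psi(y_t)$, and $y_t=\zeta_{t+1}/q+\eta_{t+1}$ with $\eta_{t+1}\in\partial g_0(\zeta_{t+1})$. For $t\ge1$, let

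$$U_t=\frac2qg_0(\zeta_t)+2\psi(y_{t-1}),\qquad\pi_t=\frac{\zeta_{t+1}}q-\zeta_t.$$

Note that $u_t+\eta_{t+1}+\pi_t=\alpha_td_t$. Convexity gives $g_0(q\zeta_t)\le qg_0(\zeta_t)$ and $\psi(qy_{t-1})\le q\psi(y_{t-1})$. The subgradient inequalities therefore yield

$$\begin{aligned}U_{t+1}-qU_t&\le2\langle u_t+\eta_{t+1},\pi_t\rangle+2\langle u_t,\eta_{t+1}-q\eta_t\rangle\\&=\alpha_t^2\|d_t\|^2-\|\pi_t\|^2-\|\eta_{t+1}\|^2-\|u_t+q\eta_t\|^2+q^2\|\eta_t\|^2.\end{aligned}$$

By Equation 12, $\|\pi_t\|^2-\|d_t\|^2=(E_{t+1}-qE_t)/q^2$. Hence the nonnegative quantity $U_t+\|\eta_t\|^2+E_t/q^2$ is multiplied by at most $q$ at each step. □

The lower bound is a spiral on a circular cone. Spirals are used in [17] for constant momentum, and angular momentum is used in [18] for Nesterov's flow.

**Theorem 14.** *Fix $0\le\rho<\beta\le L$, $\gamma<1/L$ and $\alpha\ge3$.*

*(i) If (K) holds and $g$ is finite-valued, then $F(v_t)-F^*=\mathcal O(q^{t/2})$.*

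*(ii) For every $0<r<\sqrt q$, there are a problem in $\mathbb R^3$ satisfying (K), with $g$ finite-valued, and a starting point such that $F(\zeta_t)-F^*=\mathcal O(q^t)$, whereas $F(v_t)-F^*\ge r^t$ for all large $t$.*

*(iii) There are a problem in $\mathbb R^3$ satisfying (K) and a starting point such that $F(v_t)=+\infty$ for all $t\ge2$.*

*Proof.* Part (i) follows from Lemma 13, because a finite convex function is locally Lipschitz.

For (ii) and (iii), fix $0<b<1$ and let $\Omega=\{(w,z)\in\mathbb C\times\mathbb R:z\ge b|w|\}$. With parameters $\theta$ and $\vartheta$ to be chosen, put

$$\zeta_1=(1,b),\qquad\zeta_2=\theta q(e^{i\vartheta},b),\qquad a=\zeta_1-\zeta_2/q,\qquad\zeta_0=\zeta_1/q+a.$$

For $t\ge2$, let $\zeta_{t+1}$ be the projection of $qv_t$ onto $\Omega$.

*Realizing the sequence.* For $t\ge2$ we have $q\zeta_t\in\Omega$, so $\|\zeta_{t+1}-q\zeta_t\|\le q\alpha_t\|d_t\|$. Equation 12 gives

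$$E_{t+1}\le q(1-q)\|\zeta_t\|^2+q^2\alpha_t^2\|d_t\|^2\le qE_t.$$

Thus $\|\zeta_t\|^2=\mathcal O(q^t)$, and for all $t\ge3$,

$$\|\zeta_t\|^2\le B^2:=q\|\zeta_2\|^2+\frac{q^2\alpha_2^2}{1-q}\|d_2\|^2.$$

At $\theta=1$, $\vartheta=0$ we have $B^2=(q+\alpha_2^2(1-q))\|\zeta_2\|^2<\|\zeta_2\|^2$. Fix $\theta<1$ so close to $1$ that $B<\|\zeta_2\|$ still holds at $\vartheta=0$. There $a=(1-\theta)\zeta_1$, so

$$\langle a,\zeta_1\rangle>\langle a,\zeta_2\rangle>\|a\|B.$$

Fix a small $\vartheta>0$ for which these strict inequalities persist. Let $\chi(x)=\langle a,x-\zeta_2\rangle_+$. Then $a$ is a subgradient of $\chi$ at $\zeta_1$ and at $\zeta_2$, and $\chi$ vanishes at $0$ and at every $\zeta_t$ with $t\ge2$. Since $v_0=\zeta_0$ and $v_1=\zeta_1$, the whole sequence obeys Equation 2 with $\Phi=\chi+\iota_\Omega$.

*The distance from the cone.* Write $\zeta_t=(w_t,z_t)$ and $J_t=\operatorname{Im}(\overline{w_{t-1}}w_t)$. Suppose that $t\ge2$, that $\zeta_{t-1}$ and $\zeta_t$ lie on $\partial\Omega$, and that $J_t>0$. This holds for $t=2$. With $v_t=(W,Z)$,

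$$b^2|W|^2-Z^2=2b^2\alpha_t(1+\alpha_t)\big(|w_{t-1}||w_t|-\operatorname{Re}(\overline{w_{t-1}}w_t)\big)\ge\frac{b^2\alpha_tJ_t^2}{|w_{t-1}||w_t|}>0.\tag{13}$$

Hence $|Z|<b|W|$. The projection formula for a circular cone gives $\zeta_{t+1}\in\partial\Omega$ and

$$w_{t+1}=q\,\frac{1+bZ/|W|}{1+b^2}\,W,\qquad\operatorname{dist}(v_t,\Omega)=\frac{b|W|-Z}{\sqrt{1+b^2}}\ge\frac{b^2|W|^2-Z^2}{2b|W|\sqrt{1+b^2}}.$$

Put $\varrho=\frac{1-b^2}{1+b^2}$. The first formula gives $J_{t+1}\ge q\varrho\,\alpha_tJ_t>0$, which closes the induction. It follows that $J_t\ge c(q\varrho)^tt^{-\alpha}$ for some $c>0$. The numbers $|w_{t-1}|$, $|w_t|$ and $|W|$ are $\mathcal O(q^{t/2})$. Equation 13 therefore gives, for some $c'>0$,

$$\operatorname{dist}(v_t,\Omega)\ge c'(\varrho^2\sqrt q)^t\,t^{-2\alpha}\qquad(t\ge2).\tag{14}$$

Lemma 3(i) now proves (iii).

For (ii), choose $b$ so small that $\varrho^2\sqrt q>r$. The normal vectors along the sequence are bounded. By Lemma 3(ii), we may replace $\iota_\Omega$ by $\Lambda\operatorname{dist}(\cdot,\Omega)$ for a large $\Lambda$. Then $sF(v_t)\ge\Lambda\operatorname{dist}(v_t,\Omega)$, while $sF(\zeta_t)=\frac\mu2\|\zeta_t\|^2=\mathcal O(q^t)$ for $t\ge2$. Equation 14 completes the proof. □

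## 6 Conclusion

For $\alpha\ge3$ and $\gamma<1/L$, the gradient estimate of [4] holds with a leading constant independent of $\alpha$ and $\rho$, and this constant is optimal when $L=\beta$. The accelerated objective rate does not pass uniformly to the Ravine points. On the Lipschitz class $\mathcal P_M$, the worst error is $(2+o(1))MR/T$ at the last point and of order $MRT^{-3/2}$ at the best point. For a fixed problem with finite-valued $g$, the Ravine errors converge linearly, with worst factor $\sqrt q$.

Two questions remain open. When $L>\beta$, our constants for the gradient mapping and for the best Ravine point are determined only within the factor $\sqrt\Gamma$. We also do not know whether Theorem 12 holds in dimension two.
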